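# Polyhedral Separability through Convexity along Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Astorino and Gaudioso which characterizes, by linear programs, the local minima of the error made in separating two finite point sets by $h$ hyperplanes. The objectives of all the programs are merged into one function. It agrees with the error near the current point and is convex on each ray issuing from that point. The same fact yields finite termination of their descent method, provided that the tolerances are positive and that a step is shortened only when a point omitted from the program becomes borderline. An example shows that their printed stepsize formula, which can give shorter steps, does not guarantee termination for every choice of optimal LP solutions.

**Key Words.** Classification, polyhedral separability, local optimality, convexity along rays.

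## 1. Introduction

Many classification methods construct a surface between two sets of samples by solving an optimization problem. Here the samples form two nonempty disjoint sets $\mathscr A,\mathscr B\subset\mathbb R^n$, with $m$ and $k$ points. Linear programming finds a separating hyperplane when there is one (Ref. 1), and a hyperplane of least average violation otherwise (Ref. 2). A more flexible requirement, studied by Megiddo (Ref. 3), is that an intersection of $h$ half-spaces contain $\mathscr A$ and avoid $\mathscr B$.

Astorino and Gaudioso (Ref. 4) measure the failure of this requirement by a nonconvex piecewise affine function. Their main result, Theorem 4.1, states that a point is a local minimum exactly when no member of a certain finite family of linear programs predicts an improvement. Their Theorem 4.2 asserts finite termination of the resulting descent method. Later treatments include a reduction to finitely many linear programs (Ref. 5) and further numerical methods (Refs. 6–7).

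The closest general result is due to Dao and Tam [Ref. 8, Proposition 5.2(d)]: the local minima of a minimum of finitely many convex functions are the points which minimize every active function. Van Dessel and Glineur (Refs. 9–10) use the persistence of inactive indices, and the exchange of sums with minima, to obtain related optimality tests. Other approaches go through directional stationarity (Ref. 11, Lemma 1) or the exact homogeneous local model of a piecewise affine function (Ref. 12, Lemma 2.3).

The proofs in Refs. 4 and 8 work with a family of convex functions. They establish necessity for each member and then obtain sufficiency by a separate argument by contradiction. We take the minimum over the family first. The resulting function is not convex in general. However, its only minimum operations involve affine functions which are tied at the current point, and these operations disappear on any ray from that point. The theorem then becomes one chain of equivalences about one function. It needs only continuity and the convexity of a maximum of affine functions of one variable. The same inequality justifies the box-constrained test used by the algorithm and bounds the number of descents.

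The earlier proofs are also elementary, so the gain is one of economy rather than a new principle. The ingredients are known: local deletion of inactive terms occurs in Refs. 4 and 9–10, and convexity along rays is a standard notion (Ref. 13). The algorithm and the idea of bounding its stepsize from below belong to Ref. 4. None of these works is invoked in our proofs.

Sections 2 and 3 introduce separability and the error function. Their three propositions come from Ref. 4 and are reproved briefly, although the main theorem does not depend on them. Section 4 contains the two theorems, and Section 5 the example on the stepsize.

We write $u_+=\max\{u,0\}$, and $\operatorname{conv}$ for the convex hull. The letters $a$, $b$, $p$ stand for points of $\mathscr A$, $\mathscr B$, $\mathscr A\cup\mathscr B$. Unless restricted, $j$ runs over $1,\ldots,h$.

## 2. $h$-Polyhedral Separability

Collect the coefficients $v^{(j)}\in\mathbb R^n$ and $\gamma_j\in\mathbb R$ of $h\ge1$ hyperplanes in a vector $x\in\mathbb R^{h(n+1)}$, allowing $v^{(j)}=0$. Put

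$$\varphi_x(y)=\max_j\,[y^Tv^{(j)}-\gamma_j],\qquad y\in\mathbb R^n.$$

**Definition 2.1.** We say that $x$ separates $\mathscr A$ and $\mathscr B$ if $\varphi_x<0$ on $\mathscr A$ and $\varphi_x>0$ on $\mathscr B$. When such an $x$ exists, the sets are called $h$-polyhedrally separable.

**Proposition 2.1.** Separability by $h$ hyperplanes is equivalent to the existence of $x$ with $\varphi_x\le-1$ on $\mathscr A$ and $\varphi_x\ge1$ on $\mathscr B$.

**Proof.** Divide a separating $x$ by $\min_p|\varphi_x(p)|>0$. The converse is immediate. □

**Proposition 2.2.** Separability holds for some $h\le k$ exactly when $\operatorname{conv}(\mathscr A)\cap\mathscr B=\varnothing$.

**Proof.** If $x$ separates, the convex function $\varphi_x$ is negative on $\operatorname{conv}(\mathscr A)$ and positive on $\mathscr B$.

For the converse, we use the classical projection argument. Given $b$, let $c$ be the nearest point of $\operatorname{conv}(\mathscr A)$ and let $v=b-c\ne0$. For each $a$, the function $\|v-t(a-c)\|_2^2$ attains its minimum over $[0,1]$ at $t=0$. Hence $a^Tv\le c^Tv<b^Tv$. Choose $\gamma$ strictly between the last two numbers. The $k$ hyperplanes $(v,\gamma)$ obtained in this way separate the sets. □

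## 3. Error Function

Define the affine functions $r_{pj}$ and the continuous residuals $r_p$ by

$$r_{aj}(x)=a^Tv^{(j)}-\gamma_j+1,\qquad r_a=\max_j r_{aj},\tag{1a}$$

$$r_{bj}(x)=-b^Tv^{(j)}+\gamma_j+1,\qquad r_b=\min_j r_{bj}.\tag{1b}$$

A point $p$ is well classified if $r_p\le0$, and borderline if $r_p=0$. The error function of Ref. 4 is

$$f=(1/m)\sum_{a\in\mathscr A}(r_a)_++(1/k)\sum_{b\in\mathscr B}(r_b)_+.\tag{2}$$

**Proposition 3.1.** Separability by $h$ hyperplanes holds exactly when $f(x)=0$ for some $x$. For any such $x$, some $v^{(j)}$ is nonzero, and the hyperplanes with $v^{(j)}\ne0$ already separate the sets.

**Proof.** Since $r_a(x)=1+\varphi_x(a)$ and $r_b(x)=1-\varphi_x(b)$, the first claim restates Proposition 2.1. If $f(x)=0$, then each $b$ has an index $j$ with $r_{bj}(x)\le0$. Adding $r_{aj}(x)\le0$ for any $a$ gives $(b-a)^Tv^{(j)}\ge2$. Thus each $b$ is cut off by a hyperplane with $v^{(j)}\ne0$. □

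## 4. Algorithm

Fix tolerances $\epsilon_A,\epsilon_B>0$ and an arbitrary current solution $\bar x$. No separability is assumed in this section.

### 4.1. Testing Local Optimality

**Definition 4.1.** The retained points are those of

$$\bar{\mathscr A}=\{a\mid r_a(\bar x)\ge-\epsilon_A\},\qquad \bar{\mathscr B}=\{b\mid r_b(\bar x)\ge-\epsilon_B\}.$$

All other points are discarded.

**Definition 4.2.** For $b\in\bar{\mathscr B}$, let $S_b=\{j\mid r_{bj}(\bar x)=r_b(\bar x)\}$. A combination $s$ is a choice of one index $s_b\in S_b$ for each $b\in\bar{\mathscr B}$. If $\bar{\mathscr B}=\varnothing$, there is one combination, the empty one.

In Ref. 4, the retained points are indexed by $I_a^A\cup I_e^A$ and $I_a^B\cup I_e^B$, and a combination is written $S^B$. The subproblems considered there are given by

$$f_s=(1/m)\sum_{a\in\bar{\mathscr A}}(r_a)_++(1/k)\sum_{b\in\bar{\mathscr B}}(r_{bs_b})_+,\qquad \xi^*=\min_s\min_x f_s(x).\tag{3}$$

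With one auxiliary variable for each summand, the inner problem is a feasible linear program with nonnegative objective, so its minimum is attained.

**Theorem 4.1.** (Ref. 4, Theorem 4.1.) The function $f$ has a local minimum at $\bar x$ if and only if $\xi^*=f(\bar x)$.

**Proof.** Let $g=\min_s f_s$, so that $\xi^*=\min_x g(x)$. The indices $s_b$ vary independently and $u\mapsto u_+$ is nondecreasing. Hence

$$g=(1/m)\sum_{a\in\bar{\mathscr A}}(r_a)_++(1/k)\sum_{b\in\bar{\mathscr B}}\Big(\min_{j\in S_b}r_{bj}\Big)_+.\tag{4}$$

The finitely many strict inequalities

$$r_p<0\quad(p\text{ discarded}),\qquad r_{bj}>r_b\quad(b\in\bar{\mathscr B},\ j\notin S_b)$$

hold at $\bar x$, and therefore near it. Comparing (2) and (4), we see that $g=f$ near $\bar x$.

Take any direction $d$. The affine functions $t\mapsto r_{bj}(\bar x+td)$, $j\in S_b$, agree at $t=0$, so for $t\ge0$ their minimum is the one of least slope. On this ray, each summand of (4) is thus a maximum of affine functions of $t$. Convexity gives

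$$g(\bar x+td)-g(\bar x)\le t\,[g(\bar x+d)-g(\bar x)],\qquad 0\le t\le1.\tag{5}$$

If $\bar x$ is a local minimum of $g$, the left side is nonnegative for small $t>0$, whence $g(\bar x+d)\ge g(\bar x)$. Since $d$ is arbitrary,

$$\begin{aligned}\bar x\text{ minimizes }f\text{ locally}&\iff\bar x\text{ minimizes }g\text{ locally}\\&\iff\bar x\text{ minimizes }g\text{ globally}\\&\iff\xi^*=f(\bar x).\qquad\square\end{aligned}$$

**Remark 4.1.** Minimality over a fixed neighborhood of $\bar x$ follows from global minimality and implies local minimality. Hence the theorem remains true when $x$ in (3) is confined to a box centered at $\bar x$. This is the test used below.

### 4.2. Finding a Descent Direction

For a combination $s$, the linear program (14) of Ref. 4 is, after elimination of its auxiliary variables,

$$\min\{f_s(\bar x+d)\mid\|d\|_\infty\le1\}.\tag{6}$$

**Algorithm 4.1.** The inputs are $h$, positive tolerances $\sigma,\epsilon_A,\epsilon_B$, and a starting point $x^{(1)}$. At the current solution $\bar x$, examine the combinations in any order.

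- Step 1. Take the next combination $s$. If none remains, stop.
- Step 2. Find any optimal solution $d$ of (6).
- Step 3. If $f_s(\bar x+d)-f(\bar x)<-\sigma$, move to $\bar x+\alpha d$ and begin a new iteration there. Otherwise, return to Step 1.

The stepsize $\alpha$ is the first $t\in(0,1]$ at which a discarded point is borderline for $\bar x+td$. If there is no such $t$, then $\alpha=1$. This is the rule described in words in Ref. 4, applied, as there, to the discarded points. The formula printed there is discussed in Remark 4.2.

Put

$$M=1+\max_p\|p\|_1,\qquad \tau=\min\{1,\epsilon_A/M,\epsilon_B/M\}.$$

**Theorem 4.2.** With positive tolerances and the above stepsize, Algorithm 4.1 stops after at most $f(x^{(1)})/(\tau\sigma)$ descents.

**Proof.** Since $\|d\|_\infty\le1$, a step of size $t$ changes each $r_{pj}$, and hence each $r_p$, by at most $tM$. The residuals of the discarded points therefore stay negative for $t\le\tau$, so $\alpha\ge\tau$.

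At $\bar x+\alpha d$, the discarded points contribute nothing to (2), so $f\le g$ there. By (5), together with $g(\bar x)=f(\bar x)$ and $g\le f_s$,

$$f(\bar x+\alpha d)-f(\bar x)\le\alpha\,[f_s(\bar x+d)-f(\bar x)]<-\tau\sigma.$$

The bound follows from $f\ge0$. Each iteration solves at most $h^k$ linear programs, so the algorithm stops. □

**Remark 4.2.** The proof covers every $\alpha\in[\tau,1]$ for which the discarded points are well classified at $\bar x+\alpha d$. One such step has a closed form. When $r_{pj}(\bar x)<0$, let $T_{pj}$ be the positive zero of $t\mapsto r_{pj}(\bar x+td)$, or $+\infty$ if there is none. Take

$$\alpha=\min\Big\{1,\ \min_{a\notin\bar{\mathscr A}}\min_jT_{aj},\ \min_{b\notin\bar{\mathscr B}}\ \max_{j:\,r_{bj}(\bar x)<0}T_{bj}\Big\},\tag{7}$$

with empty minima equal to $+\infty$. For a discarded $a$, all $T_{aj}$ are at least $\tau$. For a discarded $b$, the same is true of $T_{bj}$ whenever $j$ attains $r_b(\bar x)$. Thus $\alpha\ge\tau$. Up to this step, all $r_{aj}$ remain nonpositive, and so does an $r_{bj}$ with largest $T_{bj}$. Hence Theorem 4.2 holds for (7).

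The formula printed in Ref. 4 differs from (7) in one respect: if some $T_{bj}$ is finite, the infinite ones are left out of the maximum. A point $b$ can then shorten the step even though one hyperplane keeps it well classified on the whole ray.

## 5. Example

We show that the correction in Remark 4.2 is needed when Step 2 may return any optimal solution. Let

$$n=1,\quad h=2,\quad \mathscr A=\{0\},\quad \mathscr B=\{-1,1\},\quad \sigma,\epsilon_A,\epsilon_B\in(0,1).$$

Use the printed formula, starting from

$$(v^{(1)},\gamma_1,v^{(2)},\gamma_2)=(0,-6,1/4,-5/4).$$

We construct a run in which iteration $\nu\ge1$ begins with

$$|v^{(1)}|\le1-2\eta,\quad\gamma_1=-5-2\eta,\quad v^{(2)}=b\eta/2,\quad\gamma_2=-1-\eta/2,\tag{8}$$

where $\eta=2^{-\nu}$ and $b=(-1)^{\nu+1}$. The starting point satisfies (8) for $\nu=1$.

Under (8),

$$r_{b,1}\le-3,\qquad r_{-b,1}\le-3,\qquad r_{b,2}=-\eta,\qquad r_{-b,2}=0.$$

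Both points of $\mathscr B$ are discarded, while the point $0$ is retained. Writing $d=(\Delta_1,\delta_1,\Delta_2,\delta_2)$, the objective of (6) on the box is

$$\max\{0,\ 6+2\eta-\delta_1,\ 2+\eta/2-\delta_2\}=6+2\eta-\delta_1.$$

Hence $d=(b,1,-3b/4,1/4)$ is optimal and predicts the change $-1<-\sigma$.

Along $d$, the slopes of $r_{b,1}$, $r_{b,2}$, $r_{-b,1}$, $r_{-b,2}$ are $0$, $1$, $2$, $-1/2$, respectively. Thus

$$T_{b,1}=+\infty,\qquad T_{b,2}=\eta,\qquad T_{-b,1}\ge3/2.$$

The printed formula ignores $T_{b,1}$ and gives $\alpha=\eta$. The new point satisfies (8) with $(\eta,b)$ replaced by $(\eta/2,-b)$, so the run never ends. At the same points, both (7) and the rule of Algorithm 4.1 give $\alpha=1$.

The example uses optimal LP solutions which are not vertices, and it says nothing about the numerical results of Ref. 4. Theorem 4.1 does not involve the stepsize and is unaffected.

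## 6. Conclusions

The optimality theorem of Astorino and Gaudioso follows, with no added hypothesis, from two properties of the single function (4): local agreement with the error and convexity along rays. With positive tolerances and the stepsizes of Section 4.2, the same function gives finite termination and an explicit bound on the number of descents.
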